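# Core universality for minimum-cost spanning tree games: Polyhedral perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimum-cost spanning tree game (MSTG), the players are vertices of a weighted graph and share the cost of connecting to a supply vertex. The core is the polyhedron of cost allocations that no coalition can undercut. We ask which polytopes occur as its faces. We prove that every nonempty rational polytope is affinely isomorphic to a face of the core of an MSTG on a planar graph. The game is computable in polynomial time from the inequalities of the polytope, and the isomorphism preserves integer points. This is the exact threshold for minor-closed classes: a class that omits a planar graph misses some rational polytope, even up to combinatorial equivalence. On general graphs, a game of polynomial size suffices even when the inequalities are listed by a Boolean circuit. On the positive side, for integer weights and treewidth at most two, all extreme points of the core are integral. This fails for a planar game of treewidth three with seven players. In particular, marginal games do not generate all extreme core allocations, contrary to a result of Trudeau and Vidal-Puga.

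## 1 Introduction

When several users build a network together, a minimum spanning tree tells them what to build, but not who should pay for it. The *minimum-cost spanning tree game* (MSTG) [1,2] models the second question. We are given a connected graph $G$ with edge weights $w$ and a supply vertex $s$. The players are the vertices in $N=V(G)\setminus\{s\}$, and the cost $c(S)$ of a coalition $S\subseteq N$ is the weight of a minimum spanning tree of $G[S\cup\{s\}]$. The stable allocations form the *core*
$$\operatorname{core}(c)=\Big\{x\in\mathbb R^N \;\Big|\; \sum_{v\in N}x(v)=c(N),\ \ \sum_{v\in S}x(v)\le c(S)\ \ \forall S\subseteq N\Big\}.$$

One point of the core can be read off a minimum spanning tree [1]. Choosing among stable allocations requires an understanding of the whole polyhedron. Dvořák, Kakatelis and Knop [5] recently named a combinatorial characterization of the core as their aim. They studied how planarity, treewidth and other properties of $G$ affect the recognition of core allocations.

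We study how these properties affect the polyhedron itself. A *face* of the core consists of the stable allocations in which certain prescribed coalitions pay exactly their own cost. A combinatorial description of the extreme points of the core would also describe those of every face. We show that, already for planar graphs, the faces include all rational polytopes up to affine isomorphism.

**Related Work.** Faigle et al. [6] proved that core membership is coNP-complete. Dvořák et al. [5] extended the hardness to graphs that become planar after deleting two vertices, and gave parameterized algorithms and kernels. Granot and Huberman [9] showed that only coalitions whose complements are connected in a minimum spanning tree matter for the core.

Earlier results on extreme points suggest a simple structure. For submodular costs, the extreme points are the marginal cost vectors [14]. For MSTGs on complete graphs with weights in $\{0,1\}$, every extreme point is still a marginal cost vector [12]. Trudeau and Vidal-Puga [16] gave a method, based on marginal games, that is stated to generate all extreme core allocations of an arbitrary MSTG. Such allocations are computed from coalition costs by taking differences and minima, so they are integral whenever the weights are.

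Our notion of universality follows De Loera and Onn [4], who proved it for three-way transportation polytopes. Our use of two overlapping path systems is in the spirit of Itai's reduction from linear programming to two-commodity flow [10]. In cooperative game theory, Kalai and Zemel [11] represented every totally balanced game as a flow game, and Grabisch and Tiwary [8] found correlation polytopes in the facial structure of cones associated with $k$-additive games. Goemans [7] described the vertex-weighted Steiner tree polytope of series-parallel graphs. His integrality theorem concerns trees, whereas ours concerns allocations.

**Our contribution.** We first show that integer weights do not give integral extreme points. There is a counterexample with seven players on a planar graph of treewidth three, and at treewidth four the denominators can be exponential (Theorem 1). The examples extend to complete graphs, so the description in [16] does not hold in general.

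Our main result is that every nonempty rational polytope is affinely isomorphic to a face of the core of a *planar* MSTG (Theorem 2). The construction takes polynomial time in the size of the defining inequalities. Each coordinate of the polytope becomes the payment of one player, up to an additive integer. As a consequence, linear optimization over integer core allocations is strongly NP-hard on planar graphs (Corollary 1). We make no claim about the complexity of the membership test on planar graphs.

We then turn to treewidth. For integer weights and treewidth at most two, every extreme point is integral (Theorem 3), and Theorem 1 shows that this bound is best possible. For every fixed bound on the treewidth, some combinatorial type of polytope does not occur as a face (Theorem 4). Hence a minor-closed class realizes all rational polytopes if and only if it contains all planar graphs (Theorem 5).

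Finally, we determine what general graphs can express in polynomial size. Every nonempty polytope whose inequalities are listed by a Boolean circuit is realized by a game of size polynomial in the circuit. Conversely, every bounded face of a core with integer weights has such a description (Theorem 6).

**Paper Organization.** Section 2 fixes the notation. Section 3 gives the fractional examples, and Section 4 proves the main theorem. Section 5 treats bounded treewidth and Section 6 treats general graphs. Section 7 lists open questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $x(S)=\sum_{v\in S}x(v)$.

**Graph Theory.** Graphs are finite and simple. A *2-tree* is built from a single edge by repeatedly adding a vertex adjacent to both ends of an existing edge. We use three standard facts.

- **(G1)** A graph of treewidth at most two with at least two vertices is a spanning subgraph of a 2-tree. A 2-tree with at least three vertices has at least two vertices of degree two. The neighbors of such a vertex are adjacent, and deleting it leaves a 2-tree.
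- **(G2)** If $G$ has treewidth at most $t$ and $I\subseteq V(G)$, then one can delete at most $t+1$ vertices so that each remaining component contains at most $|I|/2$ vertices of $I$ [3, Chapter 7].
- **(G3)** A minor-closed class that omits some planar graph has bounded treewidth [13].

**Problem Definition.** A *network* is a triple $(G,s,w)$, where $G$ is connected and the weights are nonnegative integers. As in [5], $c(S)=\infty$ if $G[S\cup\{s\}]$ is disconnected. Planarity and treewidth always refer to the whole graph $G$, including $s$. The core may be unbounded, while polytopes are bounded by definition.

A polytope $Q\subseteq\mathbb R^q$ is a *copy* of $P\subseteq\mathbb R^d$ if $Q=\varphi(P)$ for an affine map $\varphi$ with integer coefficients such that, for each $i\in[d]$, some coordinate of $\varphi(z)$ equals $z_i$ plus a constant. Then $\varphi$ is an affine isomorphism from $P$ to $Q$ and a bijection between their integer points. A copy of a copy is a copy. A network *realizes* $P$ if some face of its core is a copy of $P$.

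**Observation 1.** *Let $c,c'$ be cost functions with $c'(N)=c(N)$ and $\min\{c(S),L\}\le c'(S)\le c(S)$ for all $S$. Let $F$ be a face of $\operatorname{core}(c)$ with $x(S)\le L$ for all $x\in F$ and $S\subseteq N$. Then $F$ is a face of $\operatorname{core}(c')$.*

*Proof.* We have $F\subseteq\operatorname{core}(c')\subseteq\operatorname{core}(c)$. A valid inequality that defines $F$ in the larger core also defines it in the smaller one. ∎

In particular, a nonempty bounded face remains a face if all missing edges are added with a sufficiently large weight. Thus our constructions also apply to the classical model on complete graphs.

**Normal form.** For a 0/1 matrix $A$ without zero rows or columns and a nonnegative integer vector $b$, let $Q(A,b)=\{y\ge0\mid Ay=b\}$. The following reduction is standard (compare [4,10]).

**Lemma 1.** *Given integer inequalities defining a nonempty polytope $P$, one can compute in polynomial time $A$ and $b$ such that $Q(A,b)$ is a copy of $P$. If $P$ lies in the nonnegative orthant, its coordinates appear in $Q(A,b)$ without additive constants.*

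*Proof.* By Cramer's rule, the vertices of $P$ have polynomial bit-size. Translate $P$ into the nonnegative orthant by an integer vector if necessary. Add nonnegative slack variables and a variable $y_0=1$. Each constraint now equates two combinations of variables with positive integer coefficients; adding $y_0$ to both sides makes them nonempty.

Evaluate these combinations by repeated doubling and addition, with a new variable for each intermediate result. After duplicating variables, all equations other than $y_0=1$ have the form $y_i=y_k$ or $y_i+y_j=y_k$ with distinct indices. Every variable is an integer affine function of the original ones. On $P$ it lies between $0$ and a computable integer $\beta$ of polynomial bit-size. For every $k$ add a variable $\bar y_k\ge0$ with $y_k+\bar y_k=\beta$, and replace each right-hand side $y_k$ by $\beta-\bar y_k$. ∎

## 3 Fractional extreme allocations

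In this section we find packing polytopes among the faces of cores. The network is a simplified form of the set cover gadget of [6], which is also used in [5].

Let $A$ be a 0/1 matrix with row set $R$ and column set $B$, with at least two ones in each column. The network $G_A$ has players $R\cup B\cup\{\nu\}$. Each $r\in R$ is joined to $\nu$ with weight $0$, to $s$ with weight $1$, and to every $j\in B$ with $A_{rj}=1$ with weight $1$.

**Lemma 2.** *The network $G_A$ realizes $\{y\ge0\mid Ay\le\mathbf 1\}$ by the map*
$$x(r)=0\quad(r\in R),\qquad x(j)=1+y_j\quad(j\in B),\qquad x(\nu)=1-y(B).$$

*Proof.* If $\nu\in S$, then $c(S)\ge1+|S\cap B|$. Indeed, when a spanning tree is rooted at $\nu$, the vertex $s$ and each vertex of $S\cap B$ have a parent edge of weight $1$. It follows that $c(N)=c(N\setminus\{r\})=1+|B|$ for $r\in R$, and $c(N\setminus\{j\})=|B|$ for $j\in B$. Hence $x(r)\ge0$ and $x(j)\ge1$ on the core.

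Consider the face on which $x(r)=0$ for all $r\in R$. Its points have the displayed form with $y\ge0$. The coalition consisting of $r$ and its neighbors in $B$ gives $(Ay)_r\le1$.

Conversely, let $y\ge0$ and $Ay\le\mathbf1$. Then $x(N)=c(N)$. Let $S$ have finite cost. If $\nu\in S$, then $x(S)\le1+|S\cap B|\le c(S)$. If $\nu\notin S$, then $c(S)=|S|$, and each vertex of $S\cap B$ has a neighbor in $S\cap R$. Thus $y(S\cap B)\le|S\cap R|$ and $x(S)\le|S|$. ∎

**Theorem 1.** *For every $k\ge1$ there is a network with $6k+1$ players, weights in $\{0,1\}$ and treewidth at most four whose core has an extreme point with a coordinate equal to $1+2^{-k}$. For $k=1$ the network is planar and has treewidth three.*

*Proof.* Apply Lemma 2 to the system
$$z_{i-1}+u_i+u_i'\le1,\qquad u_i+z_i\le1,\qquad u_i'+z_i\le1\qquad(i\in[k]),\tag{1}$$
where the term $z_0$ is omitted. The only point at which all these inequalities are tight is $u_i=u_i'=2^{-i}$, $z_i=1-2^{-i}$. It is nonnegative, so it is an extreme point.

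The graph $G_A-\{s,\nu\}$ is a chain of $k$ hexagons joined by bridges. Hence $G_A$ has treewidth at most four. For $k=1$, it is the triangular bipyramid with apices $s,\nu$ and with its three equatorial edges subdivided. ∎

For $k=1$, the three row players pay $0$, the three column players pay $3/2$, and $\nu$ pays $-1/2$. By Observation 1, this allocation stays extreme if all missing edges get weight $5$. Adding $1$ to every weight then raises every payment by $1$, so it also gives an example with positive weights and payments. No procedure that only adds, subtracts and compares coalition costs can produce these points.

## 4 Universality for planar graphs

The goal of this section is our main theorem.

**Theorem 2.** *Given rational inequalities defining a nonempty polytope $P$, one can compute in polynomial time a planar network that realizes $P$. All allocations in the realizing face are nonnegative.*

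The network $G_A$ is far from planar in general, since both $s$ and $\nu$ are adjacent to every row. We replace it by a triangulated grid that coalitions can cross in two directions. Crossings from left to right impose the equations. Crossings from right to left force different occurrences of a variable to agree. We first show how to give the edges directions.

### 4.1 Acyclic networks

An *acyclic network* $D$ is an acyclic digraph on $N\cup\{s\}$ with nonnegative integer arc costs $a$, in which every player $v$ has a designated incoming arc of cost $0$. The tail of this arc is the *parent* of $v$. The parent arcs form a tree $T$ rooted at $s$. The cost of a coalition is
$$\gamma(S)=\sum_{v\in S}\min\{a(u,v)\mid (u,v)\text{ is an arc and }u\in S\cup\{s\}\},$$
where $\min\emptyset=\infty$. In particular, $\gamma(N)=0$. Related games are studied in [15].

For $x\in\mathbb R^N$, let $Z(v)$ be the sum of $x$ over $v$ and its descendants in $T$. Both $x\mapsto Z$ and its inverse are integer linear maps. For $U\subseteq N$, let $H(U)$ be the set of players outside $U$ whose parent is in $U$. For $v\in H(U)$, let $a_U(v)$ be the least cost of an arc into $v$ whose tail is outside $U$. The next lemma is the acyclic analogue of the reduction of Granot and Huberman [9].

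**Lemma 3.** *A vector $x$ with $x(N)=0$ lies in $\operatorname{core}(\gamma)$ if and only if*
$$Z(u)+\sum_{v\in H(U)}\big(a_U(v)-Z(v)\big)\ge0\tag{2}$$
*for every nonempty $U\subseteq N$ that induces a subtree of $T$, where $u$ is the top vertex of $U$. In particular, $Z\ge0$ on the core.*

*Proof.* For any $U\subseteq N$, the core inequality of $N\setminus U$ reads $x(U)+\sum_{v\in H(U)}a_U(v)\ge0$. For a subtree, $x(U)=Z(u)-Z(H(U))$, which gives (2). In general, let $U_1,\dots,U_q$ be the components of $T[U]$. The sets $H(U_i)$ partition $H(U)$, and $a_U(v)\ge a_{U_i}(v)$ for $v\in H(U_i)$. So the inequalities for the $U_i$ imply the one for $U$. Taking $U$ to consist of $u$ and all its descendants gives $Z(u)\ge0$. ∎

**Lemma 4.** *Let $F$ be a face of $\operatorname{core}(\gamma)$, and let $L\ge0$ be an integer with $x(S)\le L$ for all $x\in F$ and $S\subseteq N$. Let $\lambda$ number the vertices of $D$ by $0,1,\dots,|N|$ in topological order. Replace each arc $(u,v)$ by an edge of weight $L\lambda(v)+a(u,v)$. Then $F+L\lambda$ is a face of the core of the resulting network, and its points are nonnegative.*

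*Proof.* Put $c'(S)=c(S)-L\lambda(S)$. If $\gamma(S)$ is finite, the arcs attaining it form a spanning tree on $S\cup\{s\}$, because $D$ is acyclic. Thus $c'(S)\le\gamma(S)$.

Now root any spanning tree on $S\cup\{s\}$ at $s$, and charge each edge to its end $v$ farther from $s$. An edge that comes from an arc $(u,v)$ has weight $L\lambda(v)+a(u,v)$. An edge that comes from an arc $(v,u)$ has weight at least $L\lambda(v)+L$. Hence $c'(S)\ge\min\{\gamma(S),L\}$. In particular $c'(N)=0$, and Observation 1 applies. Finally, $x(v)=-x(N\setminus\{v\})\ge-L$ on $F$, while $\lambda(v)\ge1$ for every player. ∎

### 4.2 The grid construction

**Lemma 5.** *Let $Q(A,b)$ be nonempty, let $A$ have $\ell$ ones, and let $\beta=\max\{1,\max_r b_r\}$. One can compute in polynomial time a planar network with $O(\ell^2)$ players and weights at most $\beta\cdot\operatorname{poly}(\ell)$ that realizes $Q(A,b)$ by nonnegative allocations.*

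*Proof.* Let $A$ have $m\le\ell$ rows, and put
$$k=\ell+2m,\qquad K=k\beta,\qquad \Pi=k\beta+6kK.$$
A *cell* is a pair $(i,t)\in[k]\times[2k]$. It lies on *leg* $i$, at *level* $t$, and on *diagonal* $i+t$.

Number the ones of $A$ by $1,\dots,\ell$, column by column, and call them *entries*. Let $e_j$ be the last entry of column $j$. We mark two kinds of cells.

- An entry $e$ in row $r$ has the *entry cell* $(e+2r,\,k-2r)$. It lies on diagonal $k+e$ and on one of the legs $3,\dots,k$.
- A column $j$ has the *slack cell* $(1,\,k+e_j-1)$. It lies on diagonal $k+e_j$, at level at least $k$.

Put $\hat b(k-2r)=b_r$ for $r\in[m]$, and $\hat b(t)=\beta$ for all other levels. Put $\mu(k+e)=k+e_j$ if $e$ is an entry of column $j$, and $\mu(\delta)=\delta$ for all other diagonals. The function $\mu$ is nondecreasing.

We now define an acyclic network. Its players are the cells, a hub $\nu$, two *gates* $g_L,g_R$, and two *terminals* $\tau_L,\tau_R$. The parent arcs are
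$$s\to\nu,\qquad \nu\to g_L\to\tau_L,\qquad \nu\to g_R\to\tau_R,\qquad \nu\to(i,1)\to\dots\to(i,2k)\quad(i\in[k]).$$
The other arcs are as follows.

- There is an arc of cost $\Pi$ from $s$ to each gate and each terminal.
- The *corner arcs* $(1,2k)\to\tau_L$ and $(k,2k)\to\tau_R$ have cost $0$.
- The *rightward arc* into $(i,t)$ starts at $(i-1,t)$, or at $g_L$ if $i=1$. Its cost is
$$a_R(i,t)=\beta+\mathbf 1_{i=1}\,K(6k-t)+\mathbf 1_{i=k}\,\big(Kt+\hat b(t)\big).$$
- The *leftward arc* into $(i,t)$ starts at $(i+1,t-1)$, or at $g_R$ if $i=k$. It is absent if $i<k$ and $t=1$. With $\delta=i+t$, its cost is
$$a_L(i,t)=\beta+\mathbf 1_{i=k}\,K(3k-\delta)+\mathbf 1_{i=2}\,K\big(3k+\delta-\mu(\delta)\big)+\mathbf 1_{i=1}\,\big(K\mu(\delta)+\beta\big).$$

All rightward and leftward arcs cost at least $\beta$.

**Claim 1.** *The digraph is acyclic and planar.*

*Proof.* A topological order lists $s$, $\nu$, the gates, the cells in lexicographic order of $(t,i)$, and the terminals. The cells induce a grid with one diagonal in each square. Draw $\nu$ above it, $g_L$ to its left, $g_R$ to its right, and the terminals next to the two bottom corners. These five vertices lie on the outer face, where we place $s$. ∎

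A *crossing* is a choice of one cell $(i,t_i)$ on each leg; write $\delta_i=i+t_i$. The crossing is *rightward* if $t_1\le\dots\le t_k$. It is *leftward* if $t_1>\dots>t_k$, that is, if $\delta_1\ge\dots\ge\delta_k$. For these two kinds of crossings, respectively,
$$\sum_i a_R(i,t_i)=\Pi+K(t_k-t_1)+\hat b(t_k),\tag{3}$$
$$\sum_i a_L(i,t_i)=\Pi+K(\delta_2-\delta_k)+K\big(\mu(\delta_1)-\mu(\delta_2)\big)+\beta.\tag{4}$$

For a rightward crossing, consider the coalition consisting of $g_L$, both terminals, and all cells $(i,t)$ with $t\ge t_i$. It can use the arc $s\to g_L$, the rightward arcs into the crossing, and otherwise arcs of cost $0$. A leftward crossing gives a similar coalition with $g_R$ in place of $g_L$. Hence the core satisfies, respectively,
$$Z(g_L)+Z(\tau_R)+\sum_iZ(i,t_i)\le\Pi+\sum_ia_R(i,t_i),\tag{5}$$
$$Z(g_R)+Z(\tau_L)+\sum_iZ(i,t_i)\le\Pi+\sum_ia_L(i,t_i).\tag{6}$$
For a terminal $\tau$ with parent $g$, the coalitions $\{\tau\}$ and $N\setminus\{g\}$ give $Z(\tau)\le\Pi$ and $Z(\tau)\le Z(g)$. Let $F$ be the face of $\operatorname{core}(\gamma)$ on which the following valid inequalities are tight:

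- **(F1)** $Z(v)\ge0$ for every unmarked cell $v$;
- **(F2)** $Z(\tau)\le\Pi$ and $Z(\tau)\le Z(g)$ for both terminals;
- **(F3)** for each row $r$, inequality (5) with $t_1=\dots=t_k=k-2r$;
- **(F4)** for each entry $e$, say in column $j$, inequality (6) with $\delta_1=k+e_j$ and $\delta_2=\dots=\delta_k=k+e$.

For $y\in Q(A,b)$, define $Z_y$ to be $y_j$ on the entry cells of column $j$, to be $\beta-y_j$ on its slack cell, to be $\Pi$ on gates and terminals, and to be $0$ elsewhere. Since $A$ has no zero column, $0\le Z_y\le\beta$ on all cells.

**Claim 2.** *Every point of $F$ has $Z=Z_y$ for some $y\in Q(A,b)$.*

*Proof.* We have $Z(\nu)=x(N)=0$. Conditions (F1) and (F2) give the required values on unmarked cells, gates and terminals. By (4), condition (F4) says that the values of an entry cell and of the slack cell of its column add up to $\beta$. So all entry cells of column $j$ have a common value $y_j\ge0$. By (3), condition (F3) says that $Ay=b$. ∎

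**Claim 3.** *Every $Z_y$ satisfies (5) for all rightward crossings and (6) for all leftward crossings, and makes (F1)–(F4) tight.*

*Proof.* The sum of $Z_y$ over any crossing is at most $k\beta=K$. So we only need to consider crossings for which the multiples of $K$ in (3) or (4) vanish.

Such a rightward crossing is a single level $t$. If $t=k-2r$ for some $r\in[m]$, the sum of $Z_y$ is $(Ay)_r=b_r=\hat b(t)$. Any other level contains at most one marked cell, so the sum is at most $\beta=\hat b(t)$.

Such a leftward crossing follows one diagonal on legs $2,\dots,k$, and has $\mu(\delta_1)=\mu(\delta_2)$. It contains at most one entry cell and at most one slack cell. If it contains both, they belong to the same column and the sum is $\beta$. Otherwise the sum is at most $\beta$. ∎

**Claim 4.** *Every $Z_y$ belongs to $\operatorname{core}(\gamma)$.*

*Proof.* We verify (2) for $Z=Z_y$. Suppose first that $\nu\notin U$. Then $H(U)$ has at most one element. If it is empty, (2) says $Z(u)\ge0$. If it is a cell $v$, then $a_U(v)\ge\beta\ge Z(v)$. If it is a terminal $v$, then $u$ is a gate and $Z(u)=Z(v)$.

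Now let $\nu\in U$, so $Z(u)=0$. Each leg meets $U$ in an initial segment. If leg $i$ is not contained in $U$, let $(i,t_i)$ be its unique cell in $H(U)$. We may assume that every $v\in H(U)$ has an incoming arc from outside $U$. Choose one of cost $a_U(v)$ and say that it *serves* $v$. This is never the parent arc. Therefore $a_U(v)-Z(v)\ge0$, unless $v$ is a terminal served by its corner arc, in which case the term equals $-\Pi$.

Suppose that $\tau_R\in H(U)$ is served by its corner arc. Then $g_R\in U$ and $(k,2k)\notin U$. So $(k,t_k)$ exists and is served by its rightward arc. Whenever $(i,t_i)$ with $i>1$ is served by its rightward arc, the cell $(i-1,t_{i-1})$ exists and $t_{i-1}\le t_i$. The leftward arc into that cell, if present, starts at $(i,t_{i-1}-1)\in U$. Hence that cell is also served by its rightward arc. By induction, the cells of $H(U)$ form a rightward crossing served by rightward arcs. Moreover, $g_L\notin U$, so $\tau_L\notin H(U)$. By (5), the cells contribute at least $\Pi$ to (2), which cancels the only negative term.

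Suppose instead that $\tau_L\in H(U)$ is served by its corner arc. Then $g_L\in U$, and $(1,t_1)$ is served by its leftward arc. Whenever $(i,t_i)$ with $i<k$ is served by its leftward arc, we have $t_{i+1}<t_i$. The rightward arc into $(i+1,t_{i+1})$ then starts in $U$. So the cells of $H(U)$ form a leftward crossing served by leftward arcs, and $\tau_R\notin H(U)$. Inequality (6) gives (2). ∎

By Claims 2–4, $F$ is the image of $Q(A,b)$ under an integer affine map. The child of an entry cell is unmarked, so an entry cell of column $j$ pays exactly $y_j$. Thus $F$ is a copy of $Q(A,b)$. On $F$ we have $\sum_v|x(v)|\le2\sum_vZ(v)\le4k^2\beta+8\Pi$. Lemma 4, with this number as $L$, gives the required network. ∎

*Proof of Theorem 2.* Clear denominators and combine Lemmas 1 and 5. ∎

**Corollary 1.** *Consider planar networks with $n$ players and weights bounded by a suitable polynomial in $n$. Their cores can have extreme points with denominators $2^{\Omega(\sqrt n)}$. It is NP-hard to maximize a linear function with polynomially bounded integer coefficients over their integer core allocations.*

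*Proof.* For the first statement, apply Lemma 5 to system (1) with equalities. For the second, let $A$ be the element–set incidence matrix of an instance of Exact Cover by 3-Sets. Reject if $\{y\ge0\mid Ay=\mathbf1\}$ is empty, and otherwise apply Lemma 5. Add up the inequalities (F1)–(F4) and translate them as in Lemma 4. The result is a valid inequality that is tight exactly on the realizing face. This face contains an integer point if and only if an exact cover exists. ∎

## 5 Treewidth

In this section we show that small separators restrict the core. Both proofs exchange the parts of two coalitions on one side of a separator.

### 5.1 Integrality for treewidth two

**Theorem 3.** *If a network with integer weights has treewidth at most two, then every extreme point of its core is integral.*

Call a nonempty set $U\subseteq N$ a *bond* if both $G[U]$ and $G-U$ are connected. A *2-separation* is a pair $(V_1,V_2)$ with $V_1\cup V_2=V(G)$, with $|V_1\cap V_2|=2$, and with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. A family $\mathcal F$ of bonds is *closed* if it has the following property: whenever $U,U'\in\mathcal F$ meet $V_1\cap V_2$ in the same single vertex, for some 2-separation, the set $(U\cap V_1)\cup(U'\cap V_2)$ belongs to $\mathcal F$.

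Given a core allocation $x$, call $U\subseteq N$ *tight* if $x(N\setminus U)=c(N\setminus U)$.

**Lemma 6.** *If $x$ is an extreme point of the core, then the tight bonds form a closed family, and their characteristic vectors span $\mathbb R^N$.*

*Proof.* Let $G_t$ be the spanning subgraph formed by the edges of weight at most $t$, and let $\kappa$ count components. Kruskal's algorithm gives $c(N\setminus U)=\sum_{t=0}^{\infty}(\kappa(G_t-U)-1)$.

Let $U_1,U_2$ be disjoint and nonadjacent. The edge sets of $G_t-U_1$ and $G_t-U_2$ have union $E(G_t)$ and intersection $E(G_t-U_1-U_2)$. Submodularity of the rank function of the graphic matroid gives
$$\kappa(G_t-U_1)+\kappa(G_t-U_2)\le\kappa(G_t)+\kappa(G_t-U_1-U_2).$$
Summing over $t$ and using $x(N)=c(N)$, we see that if $U_1\cup U_2$ is tight, then so are $U_1$ and $U_2$. Hence each component of a tight set is tight. Its complement has finite cost, so it is a bond. Since $x$ is extreme and $N$ is tight, the tight sets span $\mathbb R^N$. Therefore the tight bonds do as well.

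Now let $V_1\cap V_2=\{a,b\}$, and let the tight bonds $U,U'$ contain $a$ but not $b$. The graph $G[U]$ consists of two connected pieces glued at $a$. The graph $G-U$ consists of two connected pieces glued at $b$, and their minimum spanning tree weights add up to $c(N\setminus U)$. The same holds for $U'$. Exchanging the pieces in $V_2$ yields two bonds whose complements have the same total cost and the same total payment as before. Both satisfy their core inequalities, so both are tight. ∎

A subgroup of $\mathbb Z^q$ is *saturated* if it contains all integer points of its linear span. Any set of columns of a totally unimodular matrix generates a saturated group. Let $\chi(U)\in\mathbb Z^{V(G)\cup E(G)}$ be the characteristic vector of the vertices and edges of $G[U]$. The edge coordinates are needed for the induction.

**Lemma 7.** *Let $G$ be a 2-tree with supply vertex $s$, let $\mathcal F$ be a closed family of bonds, and let $E_0\subseteq E(G)$. The group $\Lambda$ generated by the vectors $\chi(U)$ for $U\in\mathcal F$ and the unit vectors $\mathbf e_f$ for $f\in E_0$ is saturated.*

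*Proof.* We use induction on $|V(G)|$. If $G$ is a single edge, all generators are unit vectors. Otherwise, by (G1), there is a vertex $v\ne s$ with exactly two neighbors $a,b$, and these are adjacent. Put $G'=G-v$ and
$$\mathcal F'=\{U\setminus\{v\}\mid U\in\mathcal F,\ U\ne\{v\}\}.$$
The members of $\mathcal F'$ are bonds of $G'$, because $ab$ is an edge. A 2-separation of $G'$ extends to $G$ by adding $v$ to a side that contains $a$ and $b$. Hence $\mathcal F'$ is closed.

Let $U\in\mathcal F$ with $U\ne\{v\}$. If $a,b\notin U$, then $v\notin U$. If $a,b\in U$, then $v\in U$. For the other cases, apply closedness to $(V(G'),\{a,v,b\})$. It gives $\varepsilon_a\in\{0,1\}$ such that every member of $\mathcal F'$ containing $a$ but not $b$ extends to a member of $\mathcal F$ whose $v$-coordinate is $\varepsilon_a$. Define $\varepsilon_b$ symmetrically.

Write vectors as $(\xi,\zeta)$, where $\zeta\in\mathbb Z^3$ lists the coordinates $av,v,vb$ in this order. Put
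$$\psi(\xi)=\xi_{ab}(1,1,1)+\varepsilon_a(\xi_a-\xi_{ab})(1,1,0)+\varepsilon_b(\xi_b-\xi_{ab})(0,1,1).$$
For each $U'\in\mathcal F'$, the vector $(\chi(U'),\psi(\chi(U')))$ is a generator of $\Lambda$. If $U'$ has a second extension in $\mathcal F$, its vector differs from this one only in $\zeta$, by $\pm(1,1,0)$ or $\pm(0,1,1)$. Apply the unimodular map $(\xi,\zeta)\mapsto(\xi,\zeta-\psi(\xi))$. The image of $\Lambda$ is generated by:

1. the vectors $(\chi(U'),0)$ for $U'\in\mathcal F'$, and $(\mathbf e_f,0)$ for $f\in(E_0\cap E(G'))\setminus\{ab\}$;
2. some vectors $(0,\zeta)$, where $\zeta$ is $(1,1,0)$, $(0,1,1)$ or a unit vector;
3. if $ab\in E_0$, the vector $(\mathbf e_{ab},-\eta)$, where $\eta=\psi(\mathbf e_{ab})$.

The unit vectors in item 2 come from the bond $\{v\}$ and the edges $av,vb$. The vector $\eta$ is one of $(1,1,1)$, $(0,0,1)$, $(1,0,0)$ and $(0,-1,0)$.

Let $M$ be generated by the vectors $\zeta$ in item 2. Up to sign, these vectors and $\eta$ are 0/1 vectors with consecutive ones, so they form a totally unimodular matrix. Thus $M$ and $M+\mathbb Z\eta$ are saturated. The group $\Lambda'$ generated by item 1 is saturated by induction, and so is $\Lambda'+\mathbb Z\mathbf e_{ab}$.

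If $ab\notin E_0$, the image of $\Lambda$ is $\Lambda'\oplus M$. If $ab\in E_0$ and $\eta\in M$, it is $(\Lambda'+\mathbb Z\mathbf e_{ab})\oplus M$. Both groups are saturated.

In the remaining case, $\eta$ lies outside the span of $M$. Take an integer point that is a real combination of the generators. Its last three coordinates form a vector in $M+\mathbb Z\eta$, so the coefficient of generator 3 is an integer. Subtracting this multiple of generator 3 leaves an integer point in the span of $\Lambda'\oplus M$, hence a point of $\Lambda'\oplus M$. ∎

*Proof of Theorem 3.* Let $x$ be an extreme point and let $\mathcal F$ be its family of tight bonds. Extend $G$ to a 2-tree. Adding edges preserves bonds and creates no new 2-separations, so $\mathcal F$ remains closed. Apply Lemma 7 with $E_0$ equal to the set of all edges. It shows that the characteristic vectors of the members of $\mathcal F$ generate a saturated subgroup of $\mathbb Z^N$. By Lemma 6, this subgroup is $\mathbb Z^N$. Each $x(v)$ is therefore an integer combination of the integers $x(U)=c(N)-c(N\setminus U)$, $U\in\mathcal F$. ∎

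### 5.2 Non-universality for bounded treewidth

Theorem 1 shows that bounded treewidth does not bound the denominators. It does restrict the combinatorial types of faces.

**Theorem 4.** *For every $t$ there is a rational polytope that is not combinatorially equivalent to any bounded face of the core of a network of treewidth at most $t$.*

*Proof.* Put $\theta=(16t+17)^{128(t+1)}$ and $d=4\theta+8$. Let $P$ be a rational polytope dual to the $d$-dimensional cyclic polytope with $4d\theta+1$ vertices. Then $P$ is simple, has $4d\theta+1$ facets, and any $d/2$ of its facets have a common point [17]. Suppose that a bounded face $F$ of a core is combinatorially equivalent to $P$, and that the graph $G$ has treewidth at most $t$. Any two facets of $F$ meet in a face of dimension $d-2$. Any $d/2$ facets have linearly independent normals within the affine hull of $F$.

In this proof, a *subnetwork* is a connected subgraph $R$ of $G$ containing $s$. Its *slack* is the affine function $\sigma(R)=w(E(R))-x(V(R))$, where $x(s)=0$. The core is defined by $\sigma(R)\ge0$ for all $R$, with equality for a minimum spanning tree. Call $R$ *binding* if $\sigma(R)$ vanishes on $F$. The direction space of $F$ is
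$$W=\{\xi\in\mathbb R^N\mid \xi(V(R))=0\text{ for every binding }R\}.$$
Choose a set $I$ of $d$ players whose coordinates determine the vectors of $W$.

Apply (G2) in three rounds, each time to the at most seven components that contain more than $d/8$ vertices of $I$. After adding $s$, we obtain a set $X$ of at most $16(t+1)$ vertices such that each component of $G-X$ contains at most $d/8$ vertices of $I$. Merge components into groups as long as each group contains at most $d/4$ vertices of $I$. At the end, at most one group contains at most $d/8$ of them. So there are at most eight groups. Denote them by $Y_1,\dots,Y_8$, allowing empty ones.

For a subnetwork $R$, let $R^j$ have vertex set $V(R)\cap(X\cup Y_j)$ and contain the edges of $R$ with an end in $Y_j$. The *type* of $R$ records, for each $j$, the partition of $V(R)\cap X$ induced by the components of $R^j$. There are at most $(|X|+1)^{8|X|}\le\theta$ types. Put
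$$\sigma_j(R)=w(E(R^j))-x(V(R)\cap Y_j).$$

**Claim 5.** *If $R$ and $R'$ have the same type, then $\sigma_j(R)=\sigma_j(R')$ at every core allocation at which $\sigma(R)=\sigma(R')=0$.*

*Proof.* Replace $R^j$ by $(R')^j$ in $R$. Every component of $(R')^j$ meets $X$, and the two pieces induce the same partition of $V(R)\cap X$. So the result is a subnetwork. Its slack $\sigma(R)-\sigma_j(R)+\sigma_j(R')$ is nonnegative. This gives one inequality, and exchanging $R$ and $R'$ gives the other. ∎

**Claim 6.** *The restrictions of the vectors of $W$ to $Y_j$ form a space of dimension at most $d/4+\theta$.*

*Proof.* By Claim 5, for binding $R$ the functional $\xi\mapsto\xi(V(R)\cap Y_j)$ on $W$ depends only on the type of $R$. All these functionals therefore vanish on a subspace $W_j\subseteq W$ of codimension at most $\theta$. If $\xi\in W_j$, then its restriction to $Y_j$, extended by zeros, belongs to $W$. It is thus determined by its coordinates in $I\cap Y_j$, of which there are at most $d/4$. ∎

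Every facet of $F$ is the zero set in $F$ of the slack of some subnetwork. By the pigeonhole principle, there are $4d+1$ facets defined by subnetworks $R_0,\dots,R_{4d}$ of one type. By Claim 5, the function $\sigma_j(R_i)-\sigma_j(R_0)$ vanishes on the intersection of facets $i$ and $0$, which has dimension $d-2$. Hence, on the affine hull of $F$,
$$\sigma_j(R_i)-\sigma_j(R_0)=\alpha_{ij}\,\sigma(R_i)+\alpha'_{ij}\,\sigma(R_0)\qquad(i\in[4d],\ j\in[8])\tag{7}$$
for some real numbers $\alpha_{ij},\alpha'_{ij}$.

Since $R_i$ and $R_0$ have the same vertices in $X$, the sum of the left-hand sides over $j$ differs from $\sigma(R_i)-\sigma(R_0)$ by a constant. Comparing linear parts gives $\sum_j\alpha_{ij}=1$ for every $i$. Thus some $j$ has $\alpha_{ij}\ne0$ for at least $d/2$ indices $i$.

By (7), the normals of these facets lie in the span of the normal of facet $0$ and the coordinate functionals of $Y_j$, all viewed as functionals on $W$. Any $d/2$ normals are independent, so Claim 6 gives $d/2\le d/4+\theta+1$. This contradicts $d=4\theta+8$. ∎

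Theorems 2 and 4, together with (G3), give the dichotomy.

**Theorem 5.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ contains all planar graphs, then every nonempty rational polytope is realized by a network on a graph in $\mathcal G$. Otherwise, some rational polytope is not even combinatorially equivalent to a bounded face of the core of such a network.*

## 6 Polytopes given by circuits

In this section we allow arbitrary graphs and exponentially many inequalities. Let $C$ be a Boolean circuit that, on every input, outputs the binary encoding of a pair $(p,h)\in\mathbb Z^d\times\mathbb Z$. Its size counts inputs, gates and outputs. Let $P(C)$ be the set of all $z\in\mathbb R^d$ with $p\cdot z\le h$ for every output $(p,h)$.

**Theorem 6.** *Given a circuit $C$ such that $P(C)$ is a nonempty polytope, one can compute in polynomial time a network that realizes $P(C)$. Conversely, every nonempty bounded face of the core of a network equals $P(C)$ for a circuit $C$ of size polynomial in the bit-size of the network.*

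*Proof.* We begin with the converse. A face is defined by the core inequalities together with the reverses of at most $|N|$ of them. A circuit can select one of these reverses, or read a coalition $S$, compute $c(S)$, and output $x(S)\le c(S)$. If $c(S)=\infty$, it outputs $0\le0$.

For the first statement, we start by removing the coefficients.

**Claim 7.** *One can compute in polynomial time $A$, $b$, an integer $M\ge0$, and a circuit $C'$ whose outputs are sets $J$ of columns of $A$, such that*
$$Q=\{y\in Q(A,b)\mid y(J)\le M\text{ for every output }J\text{ of }C'\}$$
*is a copy of $P(C)$.*

*Proof.* By Cramer's rule, after an integer translation we may assume $P(C)\subseteq[0,\beta]^d$ for an integer $\beta$ of polynomial bit-size. For an output $(p,h)$, put $h'=h+\beta\sum_{p_i<0}|p_i|$. Then $h'\ge0$, because $P(C)$ is nonempty. Choose a polynomially bounded $q\ge1$ such that $M=2^q-1$ bounds all possible values of $|p_i|$ and $h'$. The inequality $p\cdot z\le h$ is equivalent to
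$$\sum_{p_i>0}p_iz_i+\sum_{p_i<0}|p_i|(\beta-z_i)+(M-h')\le M.$$
By binary expansion, the left-hand side is the sum of a subset of the quantities $2^kz_i$, $2^k(\beta-z_i)$ and $2^k$, where $0\le k<q$. A circuit of polynomial size computes this subset. As $z$ ranges over $[0,\beta]^d$, the vector of all these quantities ranges over an explicitly described copy of the box in the nonnegative orthant. Apply Lemma 1 to that copy. ∎

Express the computation of $C'$ by a formula in conjunctive normal form with one Boolean variable per wire, in the usual way. For each wire, add the clause consisting of its two literals. Let there be $n_w$ wires and $n_c\ge n_w$ clauses. Put $K=1+\sum_rb_r$ and $K'=K(n_w+1)$. The coordinates of any $y\in Q(A,b)$ add up to at most $K$.

We define an acyclic network. Its players are a hub $\nu$, a gate $g$, the literals, the clauses, and the rows and columns of $A$. The parent of $\nu$ is $s$, and the parent of every other player is $\nu$. The remaining arcs are:

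| Arc | Cost |
|---|---|
| $s\to g$ | $M+K'n_c-Kn_w$ |
| $g\to$ each literal | $K$ |
| literal $\to$ each clause containing it | $0$ |
| $s\to$ each clause | $K'$ |
| the literal expressing $j\in J$ $\to$ column $j$ | $0$ |
| $s\to$ row $r$ | $b_r$ |
| row $r\to$ each column $j$ with $A_{rj}=1$ | $0$ |

By Lemma 3, the core is defined by $x(N)=0$, by $x(v)\ge0$ for $v\ne\nu$, and by $x(S)\le\gamma(S)$ for $\nu\notin S$. Write $y_j$ for the payment of column $j$. Let $F$ be the face on which $g$, the literals and the rows pay $0$, every clause pays $K'$, and the valid inequalities $x(r)+(Ay)_r\le b_r$ are tight. On $F$, all payments are integer affine functions of $y$, and $y\in Q(A,b)$.

For a computation with output $J$, take the coalition consisting of $g$, the true literals, all clauses and $J$. Its cost is at most $M+K'n_c$ and its payment is $K'n_c+y(J)$. Hence $y\in Q$ on $F$.

Conversely, let $y\in Q$, define $x$ accordingly, and let $S\not\ni\nu$ have finite cost. We show that $\gamma(S)-x(S)\ge0$. Deleting a row $r$ and all its columns from $S$ lowers the cost by $b_r$ and the payment by at most $b_r$. So we may assume that $S$ contains no row. If $g\notin S$, then $S$ consists of clauses and $\gamma(S)=x(S)$.

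Let $g\in S$. Suppose that $S$ contains $n_1$ literals, $n_2$ clauses that have a literal in $S$, and the set $J_S$ of columns. Then
$$\gamma(S)-x(S)=M+K'(n_c-n_2)+K(n_1-n_w)-y(J_S).$$
If $n_2<n_c$, this is at least $M+K'-Kn_w-K=M\ge0$. If $n_2=n_c$, then $S$ contains a literal of every wire, so $n_1\ge n_w$. If $n_1>n_w$, the expression is again at least $M$. Otherwise, the literals in $S$ describe a computation whose output $J$ contains $J_S$. The expression is then at least $M-y(J)\ge0$.

Thus $F$ is a copy of $Q$. Lemma 4 with $L=K'n_c+K$ gives the required network. ∎

The inequalities of any core with circuit-computable costs are listed by a circuit, which gives the following.

**Corollary 2.** *Suppose that a cooperative game has finite integer costs computed by a given Boolean circuit, and that its core is nonempty. Then a copy of its core is a face of the core of an MSTG that can be computed in polynomial time.*

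## 7 Conclusion

For integer weights, the extreme core allocations of an MSTG are integral up to treewidth two and can be fractional from treewidth three on. Every bound on the treewidth excludes some polytope as a face, while planar networks realize all nonempty rational polytopes. General networks do so in polynomial size even when the inequalities are listed by a circuit. Three questions remain.

1. **Which graphs have integral extreme core allocations for every supply vertex and all integer weights?** Theorems 1 and 3 settle this only in terms of treewidth.
2. **Are the denominators of extreme core allocations bounded for treewidth three?**
3. **Does the first statement of Theorem 6 hold for graphs that become planar after deleting one vertex?**
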